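# INFERENCE IN PARTIALLY LINEAR REGRESSION WITH REGRESSORS RECORDED AT INTERVALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $q$ continuous regressors in the unknown part of a partially linear model are observed only through known intervals, of comparable lengths of order $h\to0$. Let the unknown function, the conditional mean of the linear regressors, and the density of the hidden regressors have Hölder smoothness $\alpha>0$, $\gamma>0$ and $\delta\ge0$. The density is bounded away from zero on the unit cube. Put
$$r=\min\{\alpha+\gamma,\ 1+\alpha,\ 1+\gamma,\ 2+\delta\},\qquad \rho_n=h^r+n^{-(\alpha+\gamma)/q}+h^{1+\delta}n^{-\min(\alpha,\gamma)/q}.$$
Under moment and rank conditions, the coefficients are uniformly root-$n$ estimable if and only if $n^{1/2}\rho_n$ is bounded. The usual normal limit for exactly recorded data is uniformly attainable if and only if $n^{1/2}\rho_n\to0$. When $2r\ge q$ or $nh^q\ge1$, the minimax rate is $n^{-1/2}+h^r$. For $\delta>0$, the same two conditions govern the average treatment effect under overlap. Also for $\delta>0$, cut points randomized across individuals allow $\rho_n$ to be replaced by $h^{\alpha+\gamma}+n^{-(\alpha+\gamma)/q}$ in the sufficient conditions for the coefficients.

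## 1. INTRODUCTION

We study the partially linear model $E[Y|X,Z^*]=\beta'X+\theta(Z^*)$ when the $q$ continuous regressors $Z^*$ are not observed, and the data only report the interval in which each of them lies.

When $Z^*$ is observed, $\beta$ has root-$n$ asymptotically normal estimates (Robinson 1988, Speckman 1988). Under homoskedasticity these attain the bound of Chamberlain (1992). If $\theta$ and $m(z)=E[X|Z^*=z]$ have smoothness $\alpha$ and $\gamma$, the condition $\alpha+\gamma>q/2$ suffices, and the density of $Z^*$ need not be smooth (Donald and Newey 1994; Cattaneo, Jansson and Newey 2018). Robins et al. (2009) showed that the threshold $q/2$ is sharp for closely related functionals. For discrete regressors, Delgado and Mora (1995) obtained the same limit from cell averages, with no smoothness at all.

One motivation given in the working paper version of Delgado and Mora (1995) is that continuous variables are often recorded at intervals and may then be handled as discrete. Their theorem applies when the model holds for the recorded variable. When it holds for the underlying variable, as one would expect with income or age, the variation inside each interval is an omitted regressor. For example, let $Z^*$ be uniform on $[0,1]$, let $m(z)=\theta(z)=z$ and $\mathrm{Var}(X|Z^*)=1$, and use intervals of length $h$. Within-interval least squares then has asymptotic bias $h^2/(12+h^2)$, so the usual inference needs $nh^4\to0$.

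Grouping errors have been studied since Sheppard (1898), and Cochran (1968) measured the confounding left after subclassification. Manski and Tamer (2002) and Fankhauser and Peled (2026) derive identified sets with interval regressors. Liu (2026) decomposes the bias of treatment effects under discretized covariates. Ou and Nabi (2026) reduce the bias that arises when the analyst discretizes an observed variable. As far as we know, it has not been determined how much of the bias can be removed without the exact values, or how fine the intervals must be for root-$n$ inference.

We answer both questions for Hölder classes and intervals of comparable lengths $h\to0$. Let $\delta$ be the smoothness of the density of $Z^*$, assumed bounded away from zero, and define
$$r=\min\{\alpha+\gamma,\ 1+\alpha,\ 1+\gamma,\ 2+\delta\},\qquad \rho_n=h^r+n^{-(\alpha+\gamma)/q}+h^{1+\delta}n^{-\min(\alpha,\gamma)/q}.\tag*{[1.1]}$$
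The bias can be reduced to order $h^r$, and in the worst case no further. The normal limit for exact data can be recovered, uniformly over the class, if and only if $n^{1/2}\rho_n\to0$.

Three features of [1.1] are absent from both the discrete and the continuous theory:

1. Smoothness of $m$ compensates for roughness of $\theta$ by one order at most, and conversely.
2. Without smoothness of the density, no method improves on the order $h^2$.
3. The last term of $\rho_n$ is an interaction between grouping and dimension. It can rule out root-$n$ estimation when neither does so alone.

Section 2 introduces signed weights which spread each observation over the neighbouring intervals. Section 3 uses them to obtain a Central Limit Theorem (CLT) for $\beta$. Section 4 shows that the condition for this CLT is necessary, even with normal errors independent of the regressors. Section 5 treats average treatment effects and random cut points. All proofs are in the appendix.

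## 2. NONPARAMETRIC WEIGHTS WITH REGRESSORS RECORDED AT INTERVALS

Let $Z^*$ have density $f$ on $[0,1]^q$. Assume that, for a fixed $\kappa>0$,
$$\text{each axis is divided into known intervals with lengths in }[\kappa h,h],\qquad h=h_n\to0.\tag*{[2.1]}$$
A *cell* is a product of $q$ such intervals. The recorded regressor $Z$ is the cell containing $Z^*$.

For $s>0$, let $\|g\|_s$ be the Hölder norm. It bounds the derivatives of $g$ up to the largest integer order $j<s$, and the Hölder constants of exponent $s-j$ of the derivatives of order $j$. Let $\|g\|_0=\sup|g|$. We assume that, for some $\alpha,\gamma>0$ and $\delta\ge0$,
$$\|\theta\|_\alpha\le M,\qquad \|m\|_\gamma\le M,\qquad \|f\|_\delta\le M,\qquad f\ge1/M.\tag*{[2.2]}$$
The letters $K$ and $c$ denote positive constants which do not depend on $n$, on the intervals or on the distribution. The degree of a polynomial always means its degree in each coordinate.

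Fix an integer $k\ge\max(\alpha,\gamma)+\delta$. For each interval choose $k+1$ consecutive intervals which include it. Taking products assigns to each cell a neighbourhood of $(k+1)^q$ cells.

Exactly one polynomial of degree at most $k$ has prescribed integrals over these cells. For $q=1$, this is because a polynomial whose $k+1$ integrals vanish has $k+1$ zeros. The general case is a tensor product.

Given a function $g$, define $Rg$ on each cell as the polynomial having the same integrals as $g$ over the cells of its neighbourhood. By linearity there are known functions $w_C$ such that
$$Rg(z)=\sum_C w_C(z)\int_C g.\tag*{[2.3]}$$
By construction,
$$\int_C Rg=\int_C g\ \text{ for every cell }C,\qquad Rg=g\ \text{ for polynomials of degree at most }k.\tag*{[2.4]}$$
Moreover,
$$\int w_C=1,\qquad |w_C|\le Kh^{-q},\qquad w_C(z)=0\ \text{ if }\ \mathrm{dist}(z,C)>Kh.\tag*{[2.5]}$$
The bound on $|w_C|$ follows by rescaling, since the lengths divided by $h$ range over a compact set.

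The operator $R$ is the standard reconstruction from cell averages in numerical analysis (Harten et al. 1987). Related devices for binned density estimation appear in Boneva, Kendall and Stefanov (1971) and Minnotte (1998).

We regard $w_Z$ as a signed imputation density for $Z^*$. For any variable $\zeta$, write $m_\zeta(z)=E[\zeta|Z^*=z]$. Then
$$E[\zeta\,w_Z(z)]=\tilde m_\zeta(z)\tilde f(z),\qquad\text{where }\ \tilde f=Rf,\quad \tilde m_\zeta=R(m_\zeta f)/Rf.\tag*{[2.6]}$$
In the same way, put $\tilde m=R(mf)/Rf$ and $\tilde\theta=R(\theta f)/Rf$.

**THEOREM 1:** *If [2.1] and [2.2] hold with $\delta>0$, then for small $h$,*

*(a) $\ \sup|\tilde f-f|\le Kh^\delta$, $\ \sup|\tilde m-m|\le K(h^\gamma+h^{1+\delta})$, $\ \sup|\tilde\theta-\theta|\le K(h^\alpha+h^{1+\delta})$;*

*(b) $\ \left|\int\tilde m\,\tilde\theta\,\tilde f-\int m\,\theta f\right|\le Kh^r$.*

PROOF: See appendix. ∎

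The products $mf$ and $\theta f$ may be as rough as $f$. Even so, the density contributes only $h^{1+\delta}$ in (a), because its errors cancel in the ratio. It contributes only $h^{2+\delta}$ in (b), because $R$ preserves cell integrals.

## 3. PARTIALLY LINEAR REGRESSION WITH REGRESSORS RECORDED AT INTERVALS

We observe independent copies $(Y_i,X_i,Z_i)$, $i=1,\dots,n$, of $(Y,X,Z)$, where $X\in\mathbb R^p$ and
$$Y=\beta'X+\theta(Z^*)+U,\qquad E[U|X,Z^*]=0.\tag*{[3.1]}$$
Let $V=X-m(Z^*)$, $\Phi=E[VV']$ and $\Omega=E[U^2VV']$. Assume that
$$E[U^6+|V|^6\,|\,Z^*]\le M,\qquad \Phi\ge I/M,\qquad \Omega\ge I/M.\tag*{[3.2]}$$
Let $\mathcal P$ be the class of distributions satisfying [2.2], [3.1] and [3.2]. A statement holds *uniformly* if it holds along every sequence of distributions in the class.

With $Z^*$ observed and the conditional expectations known, least squares on the residuals has asymptotic variance $\Sigma=\Phi^{-1}\Omega\Phi^{-1}$. If $E[U^2|X,Z^*]=\sigma^2$, this is Chamberlain's bound $\sigma^2\Phi^{-1}$.

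Take $\lambda=\lambda_n$ with $1\le\lambda\le\log n$, and put $H=\max\{h,(\lambda^3/n)^{1/q}\}$. On each axis, merge consecutive intervals into intervals with lengths in $[H,3H]$. Call their products *blocks*. Let $\mathcal S$ be the space of functions which are polynomials of degree at most $k$ on each block. Let $\Pi$ be the orthogonal projection on $\mathcal S$ in $L^2([0,1]^q)$.

If $\delta=0$, no correction is made. We let $\hat\beta$ be the least squares coefficient of $X$ in the regression of $Y$ on $X$ and on a basis of $\mathcal S$ evaluated at the centre of $Z$.

If $\delta>0$, fix an integer $J\ge(\alpha+\gamma+5q)/\min(1,\gamma,\delta)$ and require $\lambda\ge4J+2$. Set aside $2J+1$ disjoint subsamples of size $N=\lfloor n/\lambda\rfloor$. The estimate is computed in three steps.

1) Form a second set of blocks, with $H$ replaced by $H_0=\max\{h,n^{-1/(2q)}\}$. On each of them, let $\hat f$ be the average value of $N^{-1}\sum_i w_{Z_i}$, where the sum runs over the first subsample.

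2) For a variable $\zeta$, start from $g_0=0$ and compute
$$g_t=g_{t-1}+\Pi\Big[\frac1{N\hat f}\sum_i(\zeta_i-g_{t-1})\,w_{Z_i}\Big],\qquad t=1,\dots,J,\tag*{[3.3]}$$
using a new subsample for each $t$. Put $\hat m_\zeta=g_J$. Repeat with the last $J$ subsamples to obtain $\check m_\zeta$.

3) For each remaining observation define
$$S_i(\zeta_1,\zeta_2)=\int\big(\zeta_{1i}-\hat m_{\zeta_1}(z)\big)\big(\zeta_{2i}-\check m_{\zeta_2}(z)\big)'\,w_{Z_i}(z)\,dz.\tag*{[3.4]}$$
With "av" denoting the average over these observations, set
$$\hat\Phi=\mathrm{av}\,S_i(X,X),\qquad \hat\beta=\hat\Phi^{-1}\,\mathrm{av}\,S_i(X,Y).\tag*{[3.5]}$$

To estimate $\Sigma$, let $s_i=\hat\Phi^{-1}\{S_i(X,Y)-S_i(X,X)\hat\beta\}$ and $\hat\Sigma=\mathrm{av}\,s_is_i'$. Undefined quantities are set to zero.

Using separate samples for the two factors in [3.4] is an idea of Newey and Robins (2018). The iteration [3.3] removes the error in $\hat f$, in the manner of the higher order corrections of Robins et al. (2008).

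**THEOREM 2:** *If [2.1] holds, then the following hold uniformly over $\mathcal P$.*

*(a) If $\lambda$ is a large enough constant, $\hat\beta-\beta=O_p(n^{-1/2}+\rho_n)$.*

*(b) If $n^{1/2}\rho_n\to0$, and $\lambda\to\infty$ so slowly that $\lambda^{3(\alpha+\gamma)/q}n^{1/2}\rho_n\to0$, then*
$$n^{1/2}\Sigma^{-1/2}(\hat\beta-\beta)\xrightarrow{d}N(0,I).\tag*{[3.6]}$$
*If in addition $\delta>0$, then $\hat\Sigma-\Sigma=o_p(1)$.*

PROOF: See appendix. ∎

No smoothing value has to be balanced against the unknown functions. The integers $k$ and $J$ need only be large enough. The choice $\lambda=\log n$ is admissible whenever $\rho_n=O(n^{-1/2-\varepsilon})$ for some $\varepsilon>0$. Independence between errors and regressors is not required.

## 4. NECESSITY OF THE CONDITIONS

In the rest of the paper, $M$ exceeds a constant depending only on $p,q,\alpha,\gamma,\delta$ and $\kappa$. The first result shows that the term $h^r$ is a failure of identification, which no sample size can remove.

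**THEOREM 3:** *If [2.1] holds, then for all small $h$ there are two distributions in $\mathcal P$ which give the same law to $(Y,X,Z)$ and whose coefficients differ by at least $ch^r$.*

PROOF: See appendix. ∎

The proof has one construction for each exponent in $r$. In the construction for $1+\alpha$, the two distributions share a uniform $f$ and a linear $m$. Thus even exact knowledge of $f$ and $m$ leaves an ambiguity of order $h^{1+\alpha}$. With exact data, knowing $m$ makes the smoothness of $\theta$ irrelevant.

Let $\mathcal P_0\subset\mathcal P$ consist of the distributions in which the components of $X$ take the values $\pm1$, and $U$ is normal and independent of $(X,Z^*)$.

**THEOREM 4:** *Suppose that [2.1] holds.*

*(a) If $\limsup n^{1/2}\rho_n=\infty$, no estimate satisfies $\hat\beta-\beta=O_p(n^{-1/2})$ uniformly over $\mathcal P_0$.*

*(b) If $\limsup n^{1/2}\rho_n>0$, no estimate satisfies [3.6] uniformly over $\mathcal P_0$. This remains true if $\Sigma$ is replaced by any other uniformly bounded positive definite matrices.*

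PROOF: See appendix. ∎

Note that $\rho_n\le2(h^r+n^{-r/q})$. Also, the rate $n^{-1/2}$ cannot be improved in the linear submodel $\theta=0$, $m=0$. Theorems 2, 3 and 4 therefore give the following result.

**COROLLARY 4.1:** *Under [2.1], and uniformly over $\mathcal P$, root-$n$ estimation of $\beta$ is possible if and only if $n^{1/2}\rho_n=O(1)$. The limit [3.6] is attainable if and only if $n^{1/2}\rho_n\to0$. If $2r\ge q$ or $nh^q\ge1$, the minimax rate in probability is $n^{-1/2}+h^r$.* ∎

When $2r>q$, the condition for [3.6] reduces to $nh^{2r}\to0$. Table 1 gives some examples. In its last row the first two terms of $\rho_n$ would only ask for $n^{1/4}$, and the interaction term raises the requirement to $n^{1/3}$.

**TABLE 1.** *Order which the number of intervals per regressor must exceed for [3.6] to be attainable.*

| $q$ | $\alpha$ | $\gamma$ | $\delta$ | $r$ | Order |
|---|---|---|---|---|---|
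| 1 | 4 | 4 | 0 | 2 | $n^{1/4}$ |
| 1 | 1 | 4 | 4 | 2 | $n^{1/4}$ |
| 1 | 2 | 2 | 1 | 3 | $n^{1/6}$ |
| 1 | 4 | 4 | 3 | 5 | $n^{1/10}$ |
| 6 | 3 | 1 | 0 | 2 | $n^{1/3}$ |

We do not determine the exact minimax rate when the last two terms of $\rho_n$ dominate $n^{-1/2}+h^r$. In that case we only prove that it is slower than $n^{-1/2}$ and no slower than $\rho_n$.

## 5. TREATMENT EFFECTS AND RANDOM CUT POINTS

The conditions do not depend on the effect of $X$ being constant. Let $X\in\{0,1\}$, $\theta_x(z)=E[Y|X=x,Z^*=z]$ and $\tau=E[\theta_1(Z^*)-\theta_0(Z^*)]$. This is the average treatment effect when treatment is unconfounded given $Z^*$. With exact data, the bound of Hahn (1998) is the variance $\sigma_\tau^2$ of
$$\theta_1-\theta_0+\frac{X(Y-\theta_1)}{m}-\frac{(1-X)(Y-\theta_0)}{1-m},$$
where all functions are evaluated at $Z^*$. Assume that
$$\text{[2.2] holds for }\theta=\theta_0,\theta_1,\quad \tfrac1M\le m\le1-\tfrac1M,\quad E[Y^6|Z^*]\le M,\quad \sigma_\tau^2\ge\tfrac1M.\tag*{[5.1]}$$

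**THEOREM 5:** *Suppose that [2.1] holds and $\delta>0$. Uniformly over the class [5.1], $\tau$ can be estimated with error $O_p(n^{-1/2}+\rho_n)$. It is root-$n$ estimable if and only if $n^{1/2}\rho_n=O(1)$. An estimate with $n^{1/2}(\hat\tau-\tau)/\sigma_\tau\xrightarrow{d}N(0,1)$ exists if and only if $n^{1/2}\rho_n\to0$.*

PROOF: See appendix. ∎

Finally, the three features listed in the introduction arise because all individuals share the same cut points. Suppose instead that
$$\begin{gathered}\text{for each individual, every interval in [2.1] is cut again at }2k\text{ independent uniform points,}\\ \text{and the rank of the subinterval containing the regressor is also recorded.}\end{gathered}\tag*{[5.2]}$$
The points are drawn independently across individuals and axes, and independently of the data. The number of recorded categories grows only by the factor $(2k+1)^q$. Varying the cut points across respondents was proposed for parametric regression by Chan, Mátyás and Reguly (2019).

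**THEOREM 6:** *Suppose that [2.1] and [5.2] hold and $\delta>0$. Then there are weights $w_Z$ for which the estimate [3.5] satisfies Theorem 2 with $\rho_n$ replaced by $h^{\alpha+\gamma}+n^{-(\alpha+\gamma)/q}$.*

PROOF: See appendix. ∎

For instance, take $q=1$, $\alpha=\gamma=4$ and $\delta=1$. With common cut points the number of intervals must grow faster than $n^{1/6}$. Under [5.2] it is enough that it grow faster than $n^{1/16}$.

## APPENDIX

**Proof of theorem 1:** By [2.5], $|Rg(z)|$ is at most $K$ times the supremum of $|g|$ within distance $Kh$ of $z$. On that set $f=T_f+O(h^\delta)$, where $T_f$ is the Taylor polynomial of $f$ at $z$. By [2.4], $|\tilde f-f|\le Kh^\delta$. Hence $\tilde f\ge1/(2M)$ for small $h$.

Let $\|g\|_s\le K$ with $s\le\max(\alpha,\gamma)$. On the same set $g-g(z)=T_g+O(h^s)$, where $T_g$ is the Taylor polynomial without its constant term. Since $|T_g|\le Kh$ there,
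$$(g-g(z))f=T_gT_f+O(h^s+h^{1+\delta}).$$
The polynomial $T_gT_f$ has degree at most $k$ and vanishes at $z$. Therefore $|R(gf)(z)-g(z)Rf(z)|\le K(h^s+h^{1+\delta})$, which proves (a).

For (b), let $m_C$ and $\theta_C$ be the values of $m$ and $\theta$ at the centre of a cell $C$. By [2.4], the functions $\tilde f$, $\tilde m\tilde f$, $\tilde\theta\tilde f$ have the same integrals over $C$ as $f$, $mf$, $\theta f$. Thus
$$\int_C(\tilde m\tilde\theta\tilde f-m\theta f)=\int_C\big\{(\tilde m-m_C)(\tilde\theta-\theta_C)\tilde f-(m-m_C)(\theta-\theta_C)f\big\}.$$
Write $\alpha'=\min(\alpha,1)$ and $\gamma'=\min(\gamma,1)$. On $C$, both $m-m_C$ and $\tilde m-m_C$ are $O(h^{\gamma'})$, and both $\theta-\theta_C$ and $\tilde\theta-\theta_C$ are $O(h^{\alpha'})$. Changing one factor at a time bounds the integrand by
$$K\big\{(h^\gamma+h^{1+\delta})h^{\alpha'}+(h^\alpha+h^{1+\delta})h^{\gamma'}+h^{\alpha'+\gamma'+\delta}\big\}\le Kh^r.$$
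Summing over the cells gives (b). ∎

The next three results concern the case $\delta>0$.

**Lemma 1.-** *Let $\eta=\sup|1-\tilde f/\hat f|$. With probability tending to one, $\eta^J\le K(h^{\alpha+\gamma}+n^{-1})$.*

PROOF: On each block of step 1, $\hat f$ is an average of $N$ independent variables. They are bounded by $KH_0^{-q}$ and are nonzero with probability at most $KH_0^q$. There are at most $n^{1/2}$ such blocks, and $NH_0^q\ge cn^{1/2}/\log n$. By Bernstein's inequality, $\sup|\hat f-E\hat f|\le n^{-1/5}$ with probability tending to one.

Now $E\hat f$ is the block average of $\tilde f$. With $\delta'=\min(\delta,1)$, theorem 1 gives $\sup|E\hat f-\tilde f|\le KH_0^{\delta'}$. Hence $\eta\le K(h^{\delta'}+n^{-\delta'/(5q)})$, and the choice of $J$ gives the result. ∎

From now on we condition on the first subsample and work on the event of lemma 1. Note that $1/(NH^q)\le K\lambda^{-2}$.

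**Lemma 2.-** *Let $E[\zeta^2|Z^*]\le K$ and $\|m_\zeta\|_s\le K$, with $s\in\{\alpha,\gamma\}$. Then, for every $v\in L^2$ and every block $Q$,*
$$\sup|E\hat m_\zeta-\tilde m_\zeta|\le K(H^s+h^{1+\delta}+\eta^J),\tag*{[A.1]}$$
$$\mathrm{Var}\Big(\int\hat m_\zeta v\Big)\le\frac KN\int v^2,\qquad E\sup_Q|\hat m_\zeta-E\hat m_\zeta|^2\le K\lambda^{-2}.\tag*{[A.2]}$$
*The same holds for $\check m_\zeta$.*

PROOF: Let $g\in\mathcal S$ be a Taylor polynomial of $m_\zeta$ on each block. By the proof of theorem 1(a), $\sup|g-\tilde m_\zeta|\le K(H^s+h^{1+\delta})$. By [2.6] and [3.3], $d_t=Eg_t-g$ satisfies
$$d_t=\Pi[(1-\tilde f/\hat f)d_{t-1}]+\Pi[(\tilde m_\zeta-g)\tilde f/\hat f].$$
The projection $\Pi$ acts block by block and is bounded in the supremum norm. Thus $\sup|d_t|\le K\eta\sup|d_{t-1}|+K(H^s+h^{1+\delta})$. This proves [A.1] and shows that every $Eg_t$ is bounded.

We prove [A.2] for $g_t$ by induction on $t$, the case $t=0$ being trivial. The first inequality implies the second, because on each block $\mathcal S$ has an orthonormal basis of fixed size bounded by $KH^{-q/2}$. For the first inequality we may take $v\in\mathcal S$.

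Given the earlier subsamples, the mean of $\int g_tv$ is a constant plus $\int g_{t-1}v(1-\tilde f/\hat f)$. By the induction hypothesis, this has variance at most $KN^{-1}\int v^2$.

It remains to bound the conditional variance. By [2.5], $\int|w_Z|\le K$, and the support of $w_Z$ meets a bounded number of blocks. It meets a given block with probability at most $KH^q$. So the expected conditional variance is at most
$$\frac1NE\Big(\int(\zeta-g_{t-1})\,w_Z\,v/\hat f\Big)^2\le\frac KN\sum_QH^q\Big(1+E\sup_Qg_{t-1}^2\Big)\sup_Qv^2\le\frac KN\int v^2.$$
The last step uses the induction hypothesis and $H^q\sup_Qv^2\le K\int_Qv^2$. ∎

**Proposition 2.1.-** *Let $\zeta_1,\zeta_2$ be as in lemma 2, with regression functions $m_1,m_2$ and errors $\epsilon_j=\zeta_j-m_j(Z^*)$. Put $e_n=\lambda^{-1}+H^{\min(\alpha,\gamma,1)}+\eta^J$. Then*
$$E\{S_i(\zeta_1,\zeta_2)-\epsilon_{1i}\epsilon_{2i}\}^2\le Ke_n^2,\tag*{[A.3]}$$
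$$\begin{aligned}\mathrm{av}\,S_i(\zeta_1,\zeta_2)={}&\mathrm{av}\,\epsilon_{1i}\epsilon_{2i}+\int(m_1m_2f-\tilde m_1\tilde m_2\tilde f)\\&+\int(E\hat m_1-\tilde m_1)(E\check m_2-\tilde m_2)\tilde f+O_p(e_nN^{-1/2}).\end{aligned}\tag*{[A.4]}$$

PROOF: Let $D_1(z)=m_1(Z^*_i)-\hat m_1(z)$ and $D_2(z)=m_2(Z^*_i)-\check m_2(z)$. Since $\int w_Z=1$,
$$S_i-\epsilon_{1i}\epsilon_{2i}=\int(\epsilon_{1i}D_2+\epsilon_{2i}D_1+D_1D_2)\,w_{Z_i}.$$
Given observation $i$, the suprema of $|D_1|$ and $|D_2|$ over the support of $w_{Z_i}$ are independent. By theorem 1 and lemma 2, each has second moment at most $Ke_n^2$. This proves [A.3].

By [2.6], the mean of $S_i-\epsilon_{1i}\epsilon_{2i}$ given all the subsamples is
$$\int(m_1m_2f-\tilde m_1\tilde m_2\tilde f)+T,\qquad T=\int(\hat m_1-\tilde m_1)(\check m_2-\tilde m_2)\tilde f.$$
By [A.3], the average differs from this mean by $O_p(e_nn^{-1/2})$. By independence, $ET$ is the second integral in [A.4]. Conditioning on $\check m_2$ and applying [A.2] twice gives
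$$\mathrm{Var}\,T\le\frac KN\Big\{E\int(\check m_2-\tilde m_2)^2+\int(E\hat m_1-\tilde m_1)^2\Big\}\le Ke_n^2/N.\qquad∎$$

**Proof of theorem 2:** Put $\rho_n'=\lambda^{3(\alpha+\gamma)/q}\rho_n$. The definition of $H$ gives
$$(H^\gamma+h^{1+\delta})(H^\alpha+h^{1+\delta})\le K\rho_n'.\tag*{[A.5]}$$

*Case $\delta>0$.* Since [3.3] is linear in $\zeta$, we have $\hat\Phi(\hat\beta-\beta)=\mathrm{av}\,S_i(X,Y-\beta'X)$. The variable $Y-\beta'X$ has regression function $\theta$ and error $U$. Apply [A.4] to each component, and use theorem 1(b), lemma 1, [A.1] and [A.5]. This gives
$$\hat\Phi(\hat\beta-\beta)=\mathrm{av}\,V_iU_i+O(\rho_n'+n^{-1})+O_p(\lambda^{1/2}e_nn^{-1/2}).$$
Applying [A.4] and theorem 1(a) to pairs of components of $X$ gives $\hat\Phi=\Phi+o_p(1)$. Part (a) follows.

In (b), $h\le n^{-1/(2r)}$ for large $n$ and $\lambda\le\log n$, so $\lambda^{1/2}e_n\to0$. The average runs over $n(1-o(1))$ observations, and $E|VU|^3\le K$. Lyapunov's theorem gives [3.6]. Finally, by [A.3] and the consistency of $\hat\beta$ and $\hat\Phi$, we have $\mathrm{av}|s_i-\Phi^{-1}V_iU_i|^2=o_p(1)$. Hence $\hat\Sigma-\Sigma=o_p(1)$.

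*Case $\delta=0$.* The argument follows Donald and Newey (1994). Stack the observations in matrices, with $m$ and $\theta$ evaluated at the $Z^*_i$. Let $P$ be the projection on the basis functions evaluated at the cell centres. Its rank is at most $Kn/\lambda^3$. By Taylor's formula and $h\le H$,
$$|(I-P)\theta|\le Kn^{1/2}(H^\alpha+h),\qquad |(I-P)m|\le Kn^{1/2}(H^\gamma+h).$$
Given the $Z^*_i$, the pairs $(V_i,U_i)$ are independent and centred, with bounded fourth moments, and $V_iU_i$ has mean zero. So $V'(I-P)\theta$ and $m'(I-P)U$ are $o_p(n^{1/2})$.

The entries of $V'PU$ and $V'PV$ have conditional variances at most $K\,\mathrm{tr}P$. Their conditional means are zero and $O(\mathrm{tr}P)$, respectively. With [A.5],
$$n^{-1}X'(I-P)(\theta+U)=n^{-1}V'U+O(\rho_n')+O_p(\lambda^{-3/2}n^{-1/2})+o_p(n^{-1/2}),$$
$$n^{-1}X'(I-P)X=\Phi+O(\lambda^{-3})+o_p(1).$$
Both parts follow. ∎

**Notation for the lower bounds.** We take $p=1$. For $p>1$, append independent symmetric $\pm1$ regressors with zero coefficients.

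Let $u$ be the first coordinate of $z$. If $u$ lies in the interval $I$, with centre $u_I$ and length $h_I$, put $t=(u-u_I)/h_I$. Fix smooth functions $\psi_1,\psi_2$ with compact support in $(-1/2,1/2)$ such that
$$\psi_1\text{ is odd},\quad\int t\psi_1=1;\qquad\psi_2\text{ is even},\quad\int\psi_2=0,\quad\int t^2\psi_2=1.$$
A function equal to $a_I\psi_j(t)$ on each $I$ has Hölder norm of order $s$ at most $Kh^{-s}\max|a_I|$. Throughout, $X=\pm1$ and $\beta=\omega\Delta$, where $\omega=\pm1$ indexes two hypotheses.

**Proof of theorem 3:** Let $Y$ also take the values $\pm1$. The law of $(Y,X,Z)$ is then determined by the cell probabilities and by the cell means of $X$, $Y$ and $XY$. These means are those of $m$, $\beta m+\theta$ and $\beta+m\theta$.

Let $v_I=1-(u_I^2+h_I^2/12)/16$, the uniform average of $1-u^2/16$ over $I$. Consider the following four designs.

| | $f$ | $m$ | $\theta$ | Range |
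|---|---|---|---|---|
| (i) | $1$ | $h^\gamma\psi_1$ | $-\beta h^{-\gamma}\psi_1/\int\psi_1^2$ | $\Delta\le ch^{\alpha+\gamma}$ |
| (ii) | $1$ | $-4\beta\psi_1/h_I$ | $u/4$ | $\Delta\le ch^{1+\gamma}$ |
| (iii) | $1$ | $u/4$ | $-\beta u/4-4\beta v_I\psi_1/h_I$ | $\Delta\le ch^{1+\alpha}$ |
| (iv) | $1-\dfrac{16\beta v_I\psi_2}{(1-\beta)h_I^2}$ | $u/4$ | $(1-\beta)u/4$ | $\Delta\le ch^{2+\delta}$ |

In the stated ranges, with $c$ and $h$ small, [2.2] holds, $|m|\le1/2$ and $|\beta X+\theta|\le1/2$. So the distributions exist and belong to $\mathcal P$. Every cell has probability equal to its volume.

The cell means of $(X,Y,XY)$ are $(0,0,0)$ in (i), $(0,u_I/4,0)$ in (ii), and $(u_I/4,0,0)$ in (iii). In (iv), the cell mean of $1-m^2$ is $v_I/(1-\beta)$, and $1-(\beta+m\theta)=(1-\beta)(1-m^2)$. The cell means there are thus $(u_I/4,\,u_I/4,\,1-v_I)$.

None of these depends on $\omega$. Choose the design whose exponent equals $r$, with $\Delta=ch^r$. ∎

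For theorem 4, let $U\sim N(0,\sigma^2)$ be independent of $(X,Z^*)$. For each cell $C$ choose numbers $m_C\in[-1/2,1/2]$ and $\theta_C$, the same under all hypotheses. Under the *reference law* of the cell, $X$ has mean $m_C$, and $Y\sim N(\theta_C,1)$ is independent of $X$. Let $L$ be the density of $(X,Y)$ given $Z=C$ with respect to this law. Define
$$A=m(Z^*)-m_C,\quad B=\theta(Z^*)+\beta m_C-\theta_C,\quad\bar x=\frac{x-m_C}{1-m_C^2},\quad\bar y=y-\theta_C.$$
Expectations of $A$ and $B$ are conditional on $Z=C$, and $\mathrm{He}_j$ denotes the $j$-th Hermite polynomial.

**Lemma 3.-** *Suppose that $\Delta\to0$, $\sigma^2=1+O(\Delta)$, and $A,B\to0$ uniformly. Then, under the reference law, $L$ is bounded in $L^4$ and $1/L$ is bounded in $L^2$. Moreover, uniformly over cells and with remainder measured in $L^4$,*
$$L=\sum_{j\ge0}\big(E[B^j]+\bar xE[AB^j]\big)\frac{\mathrm{He}_j(\bar y)}{j!}+\beta(1-m_C^2)\bar x\bar y+\frac{\sigma^2-1}2\mathrm{He}_2(\bar y)+o(\Delta).\tag*{[A.6]}$$

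PROOF: Let $G(b,\sigma^2)$ be the ratio of the $N(b,\sigma^2)$ density to the $N(0,1)$ density at $\bar y$. Then
$$L=E\big[(1+\bar xA)\,G(B+\beta(x-m_C),\sigma^2)\big].$$
Near $(0,1)$, $G$ is a twice continuously differentiable map into $L^4$, and $1/G$ is bounded in $L^2$. The two bounds follow by Jensen's inequality.

The partial derivatives of $G$ at $(0,1)$ are $\bar y$ and $\mathrm{He}_2(\bar y)/2$. Hence
$$G(B+\beta(x-m_C),\sigma^2)=G(B,1)+\beta(x-m_C)\bar y+\tfrac12(\sigma^2-1)\mathrm{He}_2(\bar y)+O(\Delta^2+\Delta|B|).$$
Now use $G(B,1)=\sum_jB^j\mathrm{He}_j(\bar y)/j!$, multiply by $1+\bar xA$, and take expectations. ∎

Since $\|\mathrm{He}_j\|_{L^4}\le3^{j/2}(j!)^{1/2}$, the series $\sum_j\|\mathrm{He}_j\|_{L^4}/j!$ converges. Consider the *coefficients*
$$E[A],\quad E[B],\quad E[B^2]+\sigma^2,\quad E[AB]+\beta(1-m_C^2),\quad E[B^j]\ (j\ge3),\quad E[AB^j]\ (j\ge2).\tag*{[A.7]}$$
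If each of them changes by at most $e$, then $L$ changes by at most $Ke+o(\Delta)$ in $L^4$. For any two densities $L,L'$ we shall also use
$$\int(\sqrt L-\sqrt{L'})^2\le\int\frac{(L-L')^2}{L}\le\|L-L'\|_{L^4}^2\,\|1/L\|_{L^2}.\tag*{[A.8]}$$

**Proposition 4.1.-** *Every subsequence has a further subsequence along which the following holds. For each $\varepsilon\in(0,1)$ there is $c_\varepsilon>0$ such that, if $d>0$ is fixed and $\Delta=dn^{-1/2}\le c_\varepsilon\rho_n$, there are two finite mixtures of sample distributions from $\mathcal P_0$, with $\beta=\Delta$ and $\beta=-\Delta$, at total variation distance at most $Kd\varepsilon^{1/2}+o(1)$. The constant $K$ does not depend on $d$ or $\varepsilon$.*

PROOF: We may assume that either $h^r\ge c\rho_n$ or $h^r/\rho_n\to0$.

*First case: $h^r\ge c\rho_n$.* If $r$ is the exponent of (i), (ii) or (iii), use that design with $\sigma=1$. Take $(m_C,\theta_C)$ equal to $(0,0)$, $(0,u_I/4)$ and $(u_I/4,0)$, respectively.

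In each of these designs $A$ and $B$ are odd functions of $t$, and changing $\omega$ reverses the sign of exactly one of them. So $E[A]=0$, and $E[B^j]$ does not depend on $\omega$. Direct calculation gives $E[AB]=-\beta(1-m_C^2)$. Also $|AB|\le K\Delta$, so $E[AB^j]=o(\Delta)$ uniformly in $j\ge2$.

If $r=2+\delta$, put $\mu(u)=\tanh(u/2)$, so that $2\mu'=1-\mu^2$. Replace (iv) by
$$f=1-2\beta\psi_2/h_I^2,\qquad m=\mu+\beta\mu'',\qquad\theta=u-\beta\mu,\qquad\sigma^2=1+2\beta,$$
with $(m_C,\theta_C)=(\mu(u_I),u_I)$. This belongs to $\mathcal P_0$ for $\Delta\le ch^{2+\delta}$. Here
$$A=\mu(u)-\mu(u_I)+\beta\mu''(u),\qquad B=u-u_I+O(\Delta h).$$
For a smooth function $F$, the perturbation of $f$ changes its cell mean by $-\beta F''(u_I)+O(\Delta h^2)$. Up to $o(\Delta)$, it therefore contributes:

- $-\beta\mu''(u_I)$ to $E[A]$, which is cancelled by the shift in $m$;
- $-2\beta$ to $E[B^2]$, which is cancelled by $\sigma^2$;
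- $-2\beta\mu'(u_I)=-\beta(1-m_C^2)$ to $E[AB]$, which cancels the term in $\beta$ in [A.7].

The other coefficients change with $\omega$ by $O(\Delta h)$, uniformly in $j$.

In all four designs, then, the coefficients change with $\omega$ by $o(\Delta)$. By [A.8], the squared Hellinger distance between the two sample distributions is $o(n\Delta^2)=o(1)$.

*Second case: $h^r/\rho_n\to0$.* Then $n^{-1/q}/h\to\infty$. Passing to a subsequence, one of the last two terms of $\rho_n$ is at least $\rho_n/3$. We use hidden signs, as in Robins et al. (2009). For the interaction term, one sign is placed in the shape of the density inside the cells.

Divide $[0,1]^q$ into cubes $Q$ of side $\ell=1/\lceil n^{1/q}/\varepsilon\rceil$. Thus $h/\ell\to0$ and $n\ell^q\le\varepsilon$. Take smooth functions $0\le\chi\le\varphi\le1$ with compact support in the open unit cube. Require $\varphi=1$ near the support of $\chi$, and $\chi=1$ on a cube of volume $1-\varepsilon$. Let $\varphi_Q,\chi_Q$ be their copies on $Q$. Let $\chi_Q^\circ$ be $\chi_Q$ with its first argument replaced by $u_I$.

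Assign each cell to a cube containing its centre. Call a cell *inner* if $\chi_Q=1$ on it. For large $n$:

- a cell can meet the support of $\varphi_Q$ only for its own $Q$;
- $\varphi_Q=1$ on every cell which meets the support of $\chi_Q$;
- the cells which are not inner have total volume at most $2\varepsilon$.

Let $\xi_Q$ be independent symmetric signs, and put $\xi'_Q=\omega\xi_Q$. Define
$$F_1=a\sum_Q\xi_Q\varphi_Q,\qquad F_2=b\sum_Q\xi'_Q\chi^\circ_Q\,\psi_1/h_I,\qquad b=\Delta/a.$$
Take $\sigma=1$ and consider the following designs.

| | $f$ | $m$ | $\theta$ | $a$ | Range | $(m_C,\theta_C)$ |
|---|---|---|---|---|---|---|
| (v) | $1$ | $F_1$ | $-b\sum_Q\xi'_Q\varphi_Q$ | $c'\ell^\gamma$ | $b\le c'\ell^\alpha$ | $(0,0)$ |
| (vi) | $1-F_2$ | $F_1$ | $u$ | $c'\ell^\gamma$ | $b\le c'h^{1+\delta}$ | $(0,u_I)$ |
| (vii) | $1-4(1-m_C^2)F_2$ | $u/4$ | $F_1-\beta u/4$ | $c'\ell^\alpha$ | $b\le c'h^{1+\delta}$ | $(u_I/4,0)$ |

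For $c'$ small enough, depending on $\varepsilon$, these belong to $\mathcal P_0$. If $\Delta\le c_\varepsilon\rho_n$, at least one of the ranges is satisfied, and we use that design. Every cell has probability equal to its volume, whatever the signs.

Fix a cell with signs $\xi,\xi'$, so that $\beta=\xi\xi'\Delta$. Let $\bar\chi$ be the average of $\chi^\circ_Q$ over the cell.

- In (v), $A=\xi a\varphi_Q$ and $B=-\xi'b\varphi_Q$.
- In (vi), $A=\xi a\varphi_Q$, which is constant on the cell whenever $f$ is perturbed there. Also $B=u-u_I$ and $E[B]=-\xi'b\bar\chi$. For $j\ge2$, $E[B^j]$ is a constant plus $\xi'O(bh^{j-1})$.
- In (vii), $A=(u-u_I)/4$ and $E[A]=-\xi'b(1-m_C^2)\bar\chi$. Also $B=\xi a\varphi_Q+O(\Delta h)$, and again $\varphi_Q=1$ on the cell whenever $f$ is perturbed there.

Hence each coefficient in [A.7] is a constant plus $\xi O(a)+\xi'O(b)+\xi\xi'O(\Delta)$, uniformly in $j$. On inner cells the last term is $o(\Delta)$, because there $E[AB]=-\xi\xi'ab(1-m_C^2)+o(\Delta)$. Since $\Delta\le\min(a,b)$, lemma 3 gives
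$$L=L_0+\xi L_1+\xi'L_2+\xi\xi'L_3.$$
The $L^4$ norms of $L_0,\dots,L_3$ are at most $K$, $Ka$, $Kb$ and $K\Delta$, and the last is $o(\Delta)$ on inner cells. These constants do not depend on $\varepsilon$.

Condition on $Z_1,\dots,Z_n$, whose law is the same under both mixtures. Different cubes are then independent. For a cube with $\nu$ observations, expand the product of their densities and average over $\xi$, with $\xi'=\omega\xi$. The part which depends on $\omega$ is the coefficient of $\xi\xi'$.

For $\nu=1$ this coefficient is $L_3$. For $\nu\ge2$ it is a sum of at most $4^\nu$ products. Each product contains either an $L_3$, or both an $L_1$ and an $L_2$. Its $L^4$ norm is therefore at most $K^\nu\Delta$. By Jensen's inequality, the reciprocal of the mixture density has $L^2$ norm at most $K^\nu$.

The cells assigned to a cube have probability at most $2\ell^q$. Hence
$$E[K^\nu1(\nu\ge2)]\le\sum_{j\ge2}\frac{(2Kn\ell^q)^j}{j!}=O\big((n\ell^q)^2\big).$$
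Squared Hellinger distance is subadditive over products. Apply [A.8], sum over the $\ell^{-q}$ cubes and average over $Z_1,\dots,Z_n$. The squared Hellinger distance between the mixtures is at most
$$K\Delta^2\{o(n)+\varepsilon n+n^2\ell^q\}\le Kd^2\varepsilon+o(1).$$
Total variation is bounded by Hellinger distance, which completes the proof. ∎

**Proof of theorem 4:** (a) Take a subsequence with $n^{1/2}\rho_n\to\infty$. Then proposition 4.1 applies to every $d$. Choose $\varepsilon$ with $Kd\varepsilon^{1/2}\le1/2$. An estimate with error smaller than $\Delta$ determines $\omega$. So, under some distribution in $\mathcal P_0$, its error is at least $dn^{-1/2}$ with probability at least $1/4-o(1)$. Since $d$ is arbitrary, (a) follows.

(b) Take a subsequence with $n^{1/2}\rho_n\ge c_0>0$. Suppose that the normal limit holds uniformly, with bounded variances. Then there is $c_1>0$ such that, for every $d\le1$, the probabilities of $\{\hat\beta>0\}$ under the two mixtures differ by at least $c_1d-o(1)$. This contradicts proposition 4.1 when $K\varepsilon^{1/2}<c_1$ and $d=\min(1,c_0c_\varepsilon)$. ∎

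**Proof of theorem 5:** For necessity, recode $X$ as $(X+1)/2$ in the designs of proposition 4.1. They then satisfy [5.1], with $\tau=2\beta$ and $\sigma_\tau$ bounded. So the proof of theorem 4 applies.

For sufficiency we estimate $E[\theta_1(Z^*)]$. The other term is treated in the same way, with $1-X$ in place of $X$.

Put $f_1=mf$. This function is bounded below and has smoothness $\delta_1=\min(\delta,\gamma)$. Replacing $\delta$ by $\delta_1$ leaves $r$ unchanged and multiplies $\rho_n$ by at most 2. Define the tilde functions using $f_1$ in place of $f$.

In step 1 use $X_iw_{Z_i}$, and in [3.3] replace $\zeta_i-g_{t-1}$ by $\zeta_i-X_ig_{t-1}$. If $E[\zeta|Z^*]=gm$, then for any fixed function $v$,
$$E[(\zeta-Xv)\,w_Z]=(\tilde g-v)\tilde f_1.$$
Hence lemmas 1 and 2 hold with $f_1,\delta_1,g$ in place of $f,\delta,m_\zeta$.

Use $\zeta=1$ to obtain an estimate $\hat g$ of $g=1/m$. On the other $J$ subsamples, use $\zeta=XY$ to obtain an estimate $\check\theta_1$ of $\theta_1$. Define
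$$T_i=\int\{\check\theta_1+X_i\hat g\,(Y_i-\check\theta_1)\}\,w_{Z_i}.$$
Given the subsamples, $T_i$ has mean
$$\int\tilde g\,\tilde\theta_1\tilde f_1-\int(\hat g-\tilde g)(\check\theta_1-\tilde\theta_1)\tilde f_1.$$
By theorem 1(b), the first integral is $\int g\theta_1f_1+O(h^r)=E[\theta_1(Z^*)]+O(h^r)$. The second is bounded exactly as $T$ in proposition 2.1.

Let $T_i^\circ=\theta_1(Z_i^*)+X_i\{Y_i-\theta_1(Z_i^*)\}/m(Z_i^*)$. The argument for [A.3] gives $E(T_i-T_i^\circ)^2\le Ke_n^2$. Thus
$$\mathrm{av}\,T_i=\mathrm{av}\,T_i^\circ+O(\rho_n'+n^{-1})+O_p(\lambda^{1/2}e_nn^{-1/2}).$$
Subtract the corresponding expansion for the untreated, and choose $\lambda$ as in theorem 2. ∎

**Proof of theorem 6:** Suppose that a coordinate of $Z^*$ has relative position $t\in[0,1]$ in its interval. The number $\nu$ of random cut points below it is binomial with parameters $(2k,t)$. For $j\le2k$, the statistic $\binom\nu j/\binom{2k}j$ has mean $t^j$.

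Take products over the axes and linear combinations. Every polynomial $P$ of degree at most $2k$ on the cell $C$ containing $Z^*$ then has an estimate $P^\sharp$, linear in $P$, such that
$$E[P^\sharp|Y,X,Z^*]=P(Z^*),\qquad 1^\sharp=1,\qquad|P^\sharp|\le K\sup_C|P|.$$
Let $w_Z$ vanish outside $C$. On $C$, let it be the polynomial of degree at most $2k$ which satisfies $\int Pw_Z=P^\sharp$ for all such $P$. Then [2.5] holds.

Blocks are unions of cells, and $\hat f$ is constant on cells. So every function integrated against $w_Z$ in steps 1–3 is a polynomial of degree at most $2k$ on each cell. For such functions,
$$E\Big[\zeta\int Pw_Z\Big]=\int P\,m_\zeta f.$$
Therefore lemmas 1 and 2 and proposition 2.1 hold with $\tilde f=f$ and $\tilde m_\zeta=m_\zeta$, and without the term $h^{1+\delta}$.

In [A.4] the first integral now vanishes. For $(\zeta_1,\zeta_2)=(X,Y-\beta'X)$, the second is at most
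$$K(H^{\alpha+\gamma}+\eta^J)\le K\lambda^{3(\alpha+\gamma)/q}\big(h^{\alpha+\gamma}+n^{-(\alpha+\gamma)/q}\big)+K/n.$$
The proof of theorem 2 then applies, with $\alpha+\gamma$ in place of $r$. ∎
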